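# Active frequencies of optimal controllers in mixed H₂/H∞ synthesis

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask at how many frequencies an optimal mixed H₂/H∞ controller meets its H∞ bound, and where these frequencies lie. Under a rank condition on the H₂ channel, every KKT point with finitely many peaks has as many peaks as its McMillan degree, up to the plant order. Peaks are counted on the whole axis, with multiplicity. For regular plants with one control and one measurement, at nontrivial performance levels, the same count holds at every local minimizer with the prescribed order $n$ in place of the degree. For the global minimizers of these problems, all but $o(n)$ peaks cluster at finitely many band edges, following a triangular law on a logarithmic scale. The excess cost is $\exp(-2\pi\sqrt{n/q}+O(\log n))$, where $q$ is a weighted number of edges.**

***Index Terms*— Mixed H₂/H∞ synthesis, active frequencies, fixed-order controllers, rational approximation.**

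## I. Introduction

Mixed H₂/H∞ synthesis minimizes the H₂ norm of one closed-loop channel under a bound on the H∞ norm of another. Apkarian, Noll and Rondepierre [2] treat it by a descent method whose tangent program is assembled from the set $\Omega(K)$ of active frequencies, or peaks. Their analysis assumes that this set is finite. We ask how large it is at a solution, and where its points are.

Earlier structural results mainly concern unrestricted order. Megretski [10] showed that the optimum is in general not rational. Malik, Kargin, Hajar and Hassibi [9] characterized it in the discrete-time full-information case and studied rational approximations numerically. Finite Youla expansions are known to converge to the optimal value [6]. The result closest to our question is due to Halder, Hassibi and Kailath [4]. They bound the order of a finite-horizon optimal mixed filter by the plant order plus the multiplicity of the active singular value.

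We study the nonconvex fixed-order program. Under a rank condition, any KKT point with finitely many peaks has between $\deg K-n_x$ and $\deg K+n_x$ of them, where $n_x$ is the plant order (Theorem 1). For regular single-loop problems at nontrivial levels, we count the peaks of every local minimizer, without assuming minimality or a constraint qualification (Theorem 2). In that setting we also find the limit distribution of the peaks of global minimizers, and the exact exponent at which their cost converges (Theorem 3).

The rank argument in Theorem 1 extends the one behind the optimal projection equations of H₂ control [7]. Root-exponential rational approximation goes back to Newman [11], whose integral inequality we use, and Stahl [12] found the sharp rate for $x^\alpha$. Linearly tapered clustering of poles, and quadrature with tapered nodes, are studied in [5], [13]. These works concern unconstrained approximation. Here the constraint makes the loss linear in the error on one side of a band edge and quadratic on the other, which changes the exponent.

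Section II fixes the notation and Section III counts the peaks. Section IV describes and approximates the optimum of unrestricted order. Section V locates the peaks, and Section VI gives consequences and an example.

## II. Problem settings

As in [2], the plant and controller are

$$
\begin{bmatrix}\dot x\\ z_\infty\\ z_2\\ y\end{bmatrix}=
\begin{bmatrix}A&B_\infty&B_2&B\\ C_\infty&D_\infty&0&D_{\infty u}\\ C_2&0&0&D_{2u}\\ C&D_{y\infty}&D_{y2}&0\end{bmatrix}
\begin{bmatrix}x\\ w_\infty\\ w_2\\ u\end{bmatrix},\qquad
\begin{bmatrix}\dot x_K\\ u\end{bmatrix}=
\begin{bmatrix}A_K&B_K\\ C_K&D_K\end{bmatrix}
\begin{bmatrix}x_K\\ y\end{bmatrix},
$$

with orders $n_x$ and $n_K$. Let $T_2,T_\infty$ be the closed-loop channels. The program, over stabilizing controllers, is

$$
\text{minimize } f(K)=\|T_2(K)\|_2^2\quad\text{subject to } g(K)=\|T_\infty(K)\|_\infty^2\le\gamma^2, \tag{1}
$$

with $\gamma>0$. All entries of $A_K$ are free, and $D_K$ is restricted so that $f$ is finite. A KKT point is a feasible $K$ with $0\in f'(K)+\tau\,\partial g(K)$, where $\tau\ge0$ and $\tau(g(K)-\gamma^2)=0$.

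Let $\deg K$ be the McMillan degree, and let $\Omega(K)\subset[0,\infty]$ be the set where the H∞ norm is attained. For feasible $K$ put

$$
m(\omega)=\dim\ker\big(\gamma^2I-T_\infty(j\omega)^HT_\infty(j\omega)\big),\qquad N(K)=\sum_{\omega\in\mathbb R}m(\omega).
$$

Thus $\omega$ and $-\omega$ are both counted. We use two hypotheses.

**(H₁)** The open-loop transfer matrices $P_{yw_2}$ and $P_{z_2u}$ have full row and full column normal rank, respectively.

**(H₂)** The problem is single-loop, regular and nontrivial, in the following sense.

- The signals $u$ and $y$ are scalar, $(A,B)$ is stabilizable, and $(C,A)$ is detectable. The performance channels have arbitrary dimensions.
- For $i=2,\infty$, the matrices $D_{iu},D_{yi}$ are nonzero, and $\begin{bmatrix}A-j\omega I&B\\ C_i&D_{iu}\end{bmatrix}$ and $\begin{bmatrix}A-j\omega I&B_i\\ C&D_{yi}\end{bmatrix}$ have rank $n_x+1$ for all real $\omega$.
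- The level satisfies $\gamma_\infty^*<\gamma<\gamma_2$. Here $\gamma_\infty^*$ is the infimum of $\|T_\infty\|_\infty$ over strictly proper stabilizing controllers of all orders, and $\gamma_2=\|T_\infty(K_2^*)\|_\infty$ for the H₂ optimal controller $K_2^*$.

Under (H₂), finiteness of $f$ forces $D_K=0$, and we optimize over all $(A_K,B_K,C_K)$. Constants in $O(\cdot)$ and $\lesssim$ may depend on the plant and on $\gamma$.

## III. Number of active frequencies

### A. KKT points

**Theorem 1:** Assume (H₁), and let $K$ be a KKT point of (1) with $\Omega(K)$ finite. Then

$$\deg K-n_x\le N(K)\le \deg K+n_x .$$

*Proof:* The upper bound uses only feasibility. The function $\det(\gamma^2I-T_\infty^HT_\infty)$ is rational in $\omega$, nonzero, and of degree at most $2(n_x+\deg K)$. The eigenvalues of this Hermitian matrix can be chosen analytic in $\omega$, and they are nonnegative. Each real $\omega$ is therefore a zero of order at least $2m(\omega)$.

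For the lower bound, let $X,W$ be the closed-loop controllability and observability Gramians of the H₂ channel, partitioned according to $(x,x_K)$. The derivative of $f$ when $A_K$ moves in the direction $H$ is

$$2\operatorname{Tr}\big[(X_{21}W_{12}+X_{22}W_{22})H\big].$$

The transfer matrix from $w_2$ to $x_K$ is $(sI-A_K)^{-1}B_K(I-P_{yu}K)^{-1}P_{yw_2}$. By (H₁), the range of $X_{22}$ is the controllable subspace of $(A_K,B_K)$. Dually, $\ker W_{22}$ is the unobservable subspace of $(C_K,A_K)$. Hence $\operatorname{rank}X_{22}W_{22}=\deg K$.

Let $\mathcal A,\mathcal B,\mathcal C$ be the closed-loop matrices of $T_\infty$. Put $\mathcal R=(j\omega I-\mathcal A)^{-1}$ and $E=[0\ \ I]^T$. Let the columns of $V_\omega$ be an orthonormal basis of the kernel defining $m(\omega)$, with $V_0$ real. By the subdifferential formula of [1], the $A_K$ component of an element of $\tau\,\partial g(K)$ is $H\mapsto 2\sum_\omega\operatorname{Re}\operatorname{Tr}(M_\omega H)$, where

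$$M_\omega=E^T\mathcal R\mathcal B\,V_\omega Y_\omega V_\omega^H\,T_\infty^H\,\mathcal C\mathcal RE,\qquad Y_\omega\succeq0 .$$

The sum runs over the finite frequencies $\omega\ge0$ with $m(\omega)>0$, since $T_\infty(\infty)$ does not depend on $A_K$. Stationarity gives

$$X_{22}W_{22}=-X_{21}W_{12}-\sum_\omega\operatorname{Re}M_\omega .$$

The first term on the right has rank at most $n_x$. The matrix $\operatorname{Re}M_\omega$ has rank at most $2m(\omega)$ for $\omega>0$, and at most $m(0)$ for $\omega=0$. Thus $\deg K\le n_x+N(K)$. ■

### B. Youla form of the single-loop problem

From now on (H₂) is in force. We use the Youla parametrization centered at $K_2^*$ [14, Chs. 12, 14]. It is a bijection between strictly proper stabilizing controllers and stable, strictly proper, real rational functions $Q$. It gives

$$f(K)=f(K_2^*)+c_0\|Q\|_2^2,\qquad T_\infty=T_0+Q\,T_lT_r .$$

Here $c_0>0$, and $T_0,T_l,T_r$ are stable. By regularity, the column $T_l$ and the row $T_r$ vanish nowhere on $j\mathbb R\cup\{\infty\}$.

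Write $P_{yu}=b/a$ with $a=\det(sI-A)$. Write $K_2^*=p_2/d_2$, where $d_2$ is the characteristic polynomial of its observer-based realization. For $K=p/d$ in lowest terms,

$$Q=\frac{d_2p-p_2d}{\chi},\qquad \chi=ad-bp. \tag{2}$$

The closed-loop polynomials $\chi$ and $\chi_2=ad_2-bp_2$ are Hurwitz.

**Lemma 1:** The H∞ constraint is equivalent to

$$|Q(j\omega)-c(\omega)|\le r(\omega)\quad\text{for all }\omega,$$

where $c$ and $r^2>0$ are rational and continuous on $\mathbb R\cup\{\infty\}$. For feasible $Q$, equality at a real $\omega$ gives $m(\omega)=1$, and strict inequality gives $m(\omega)=0$. The inequality is strict at $\infty$.

*Proof:* Fix $\omega\in\mathbb R\cup\{\infty\}$, and put $T=T_0+\zeta T_lT_r$. The set $U=\{\zeta\in\mathbb C:\|T\|<\gamma\}$ is open, bounded and convex. It is nonempty because $\gamma>\gamma_\infty^*$.

Since $\zeta$ and $\bar\zeta$ each enter through a rank-one term,

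$$\Delta(\zeta):=\det\begin{bmatrix}\gamma I&T\\ T^H&\gamma I\end{bmatrix}=\alpha_0+2\operatorname{Re}(\alpha_1\zeta)-\alpha_2|\zeta|^2 .$$

The coefficients are rational and continuous in $\omega$. The function $\Delta$ is positive on $U$ and zero on $\partial U$. So it is not convex, and $\alpha_2>0$. Consequently $\Delta=\alpha_2(r^2-|\zeta-c|^2)$, and $U$ is the disc where $\Delta>0$. By convexity, its closure is $\{\|T\|\le\gamma\}$.

The gradient of $\Delta$ is nonzero on the circle, so the kernel there has dimension one. Finally, $Q(\infty)=0$ for every controller, including the strictly feasible ones. ■

### C. Local minimizers

**Theorem 2:** Under (H₂), every local minimizer $K$ of (1) satisfies

$$n_K-n_x<N(K)\le n_K+n_x .$$

*Proof:* The constraint is inactive at $\infty$, so the upper bound follows as in Theorem 1. Suppose that $N:=N(K)\le n_K-n_x$. Write $K=p/d$ and $n_0=\deg K$.

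Perturb the hidden diagonal blocks in the Kalman decomposition of $K$, so that their eigenvalues become simple and differ from the roots of $d$. The transfer function is unchanged, so a small such perturbation is still a local minimizer. Let $d_h$ be the Hurwitz polynomial of these $n_K-n_0$ modes.

After block diagonalization, each hidden mode can be given any small residue by a small change of $B_K,C_K$, with conjugate modes receiving conjugate residues. Hence the controllers

$$K_t=\frac{p+tp_1}{d+td_1}+t\,\frac{p_h}{d_h},\qquad \deg p_1,\deg d_1<n_0,\quad \deg p_h<\deg d_h,$$

have realizations of order $n_K$ tending to that of $K$ as $t\to0$.

By coprimeness, the derivative of $K_t$ at $t=0$ is $\varpi/(d^2d_h)$, where $\varpi$ is an arbitrary real polynomial of degree less than $n_0+n_K$. By (2), the Youla parameter is smooth in $t$ in both the H₂ and H∞ norms, and

$$\dot Q=\frac{\chi_2\,\varpi}{\chi^2d_h},\qquad \dot f=\frac{c_0}{\pi}\int_{\mathbb R}Q(-j\omega)\dot Q(j\omega)\,d\omega .$$

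Closing the contour to the right expresses $\dot f$ through residues at the roots of $\chi(-s)$. In particular, $\dot f=0$ whenever $\chi(-s)$ divides $\varpi$.

On the other hand, $Q\neq0$ because $\gamma<\gamma_2$, so $Q(-s)$ has a pole. Since $\deg\chi=n_0+n_x\le n_0+n_K$, the polynomial $\varpi$ is arbitrary modulo $\chi(-s)$. Some $\varpi$ therefore gives $\dot f<0$.

Add to it $\chi(-s)\varpi_1(s)$ with $\deg\varpi_1<N$. This respects the degree bound and leaves $\dot f$ unchanged. By Lagrange interpolation, we can choose a real $\varpi_1$ such that $\dot Q=c-Q$ at the $N$ peaks. Then $|Q_t-c|^2$ has derivative $-2r^2<0$ at each peak. By compactness of $\mathbb R\cup\{\infty\}$, $K_t$ is feasible for small $t>0$. It has lower cost than $K$, a contradiction. ■

## IV. The optimum of unrestricted order

Let $f_*$ be the infimum of (1) over all orders, and let $K_n$ be any global minimizer for $n_K=n$.

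Such a minimizer exists whenever order $n$ is feasible. Indeed, along a minimizing subsequence the Youla parameters converge weakly in $H^2$ to a feasible $Q$, with no greater cost. The pairs $(p,d)$, normalized to unit coefficient norm, converge along a further subsequence to a nonzero pair. This pair satisfies $Q(ad-bp)=d_2p-p_2d$, and $ad-bp\ne0$ because $\chi_2\neq0$. So $Q$ is rational and comes from a controller of degree at most $n$, which can be padded with stable hidden modes.

### A. Normalization

We pass to the variable $z=js$. Stable functions are now analytic in the upper half-plane, and real $z$ are frequencies up to sign. Real controllers correspond to *symmetric* functions, meaning $S(-\bar z)=\overline{S(z)}$.

Let $r_+$ be a symmetric rational spectral factor of $r^2$, invertible in $H^\infty$. Let $\Theta$ be a symmetric finite Blaschke product with $\Theta c\in H^\infty$. Put

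$$S=\Theta\,(Q-c)/r_+,\qquad S_2=-\Theta c/r_+ .$$

Let $\mathcal S$ be the set of rational functions in $S_2+\Theta H^2$. The problem becomes

$$\text{minimize } J(S)=\int_{\mathbb R}w\,|S-S_2|^2\quad\text{over } S\in\mathcal S,\ \ |S|\le1,$$

where $w=c_0r^2/2\pi$. Averaging $S$ with $\overline{S(-\bar z)}$ shows that symmetry does not affect the infimum, which is $J_*=f_*-f(K_2^*)$.

The peaks are the real points where $|S|=1$. By (2), $S$ is a Möbius function of $K$ with fixed rational coefficients, so $\deg S=\deg K+O(1)$. There is a symmetric $S_0\in\mathcal S$ with $\|S_0\|_\infty<1$, whereas $\|S_2\|_\infty>1$. All members of $\mathcal S$ take the value $S_0(\infty)$ at infinity.

### B. Active bands

The next lemma is a single-loop output feedback counterpart of the characterization in [9]. It uses the classical duality and reflection method for extremal problems [3].

**Lemma 2:** There are a symmetric $S_*\in S_2+\Theta H^2$ and an even, bounded, rational $\rho\ge0$ on $\mathbb R$, with $\rho(\infty)<1<\max\rho$, such that $|S_*|^2=\min(1,\rho)$ and

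$$S_*(z)=\Psi(z)\exp\Big(-\frac1{2\pi j}\int_{\{\rho>1\}}\frac{\log\rho(t)}{t-z}\,dt\Big). \tag{3}$$

Here $\Psi\in H^\infty$ is rational with $|\Psi|^2=\rho$. With $\lambda=w(\rho-1)_+$, every $S\in\mathcal S$ satisfies

$$J(S)-J_*=\int(w+\lambda)|S-S_*|^2+\int\lambda\,(1-|S|^2). \tag{4}$$

*Proof:* The constraint $|S|^2-1\le0$ is convex with values in $C(\mathbb R\cup\{\infty\})$, and $S_0$ is a Slater point. By Lagrange duality [8, §8.3], there is a finite measure $\mu\ge0$ such that

$$J_*=\inf_{\mathcal S}\mathcal L,\qquad \mathcal L(S)=J(S)+\int(|S|^2-1)\,d\mu .$$

Take a feasible symmetric sequence $S^{(i)}$ with $J(S^{(i)})\to J_*$. Then $\mathcal L(S^{(i)})\to J_*$ and $\int(1-|S^{(i)}|^2)\,d\mu\to0$. In particular $\mu(\{\infty\})=0$.

By the parallelogram law, $S^{(i)}-S_2$ converges in $L^2(w\,d\omega+\mu)$. Call the limit $S_*-S_2$. Then $|S_*|\le1$, with equality $\mu$-almost everywhere, and

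$$\int\Theta h\,\big[w\,\overline{(S_*-S_2)}\,d\omega+\overline{S_*}\,d\mu\big]=0\quad\text{for all rational }h\in H^2. \tag{5}$$

Take $h=(z-j)^l/(z+j)^{l+1}$ for $l\ge0$, and pass to the unit circle. By the F. and M. Riesz theorem [3], a measure annihilating all nonnegative powers has a density in $H^1$ that vanishes at the center. Hence $d\mu=\lambda\,d\omega$ for some $\lambda\ge0$. Moreover,

$$G:=w\,\overline{(S_*-S_2)}+\lambda\overline{S_*}=\frac{H}{(z-j)\Theta},\qquad H(j)=0, \tag{6}$$

where $H$ belongs to $H^1$ of the disc in the variable $(z-j)/(z+j)$. Expanding $\mathcal L$ about $S_*$ gives (4). Also $\lambda\not\equiv0$, since otherwise (5) would give $S_*=S_2$.

Define $\rho$ by

$$w\rho=S_*\,(G+w\overline{S_2})=w|S_*|^2+\lambda .$$

This function is real, and it is an $H^1$ function divided by a finite Blaschke product. By reflection it is rational, with no poles on $\mathbb R\cup\{\infty\}$. Since $|S_*|=1$ where $\lambda>0$, we obtain $|S_*|^2=\min(1,\rho)$ and $\lambda=w(\rho-1)_+$.

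From $S_*-S_2\in L^2$ we get $\rho(\infty)<1$, and symmetry makes $\rho$ even. The same factorization shows that the inner factor of $S_*$ divides that of a nonzero rational function. It is therefore a finite Blaschke product, and the formula for the outer factor gives (3). ■

An *edge* is a real point $e$ where $\rho-1$ changes sign. Its *band side* is the side where $\rho>1$, and the other is its *gap side*. The edges form a finite nonempty set, symmetric about $0$ and not containing $0$. Let $k_e$ be the odd order of the zero of $\rho-1$ at $e$, and put

$$\kappa_e=2k_e+1,\qquad q=\sum_{e>0}\frac3{\kappa_e},\qquad \Lambda=\frac{2\pi}{\sqrt q}.$$

When all these zeros are simple, $q$ is the number of positive edges. We omit the index $e$ when working at one edge.

Fix $t_0<1$ so small that the discs $|z-e|\le3t_0$ are disjoint. We also require that they contain no zero of $\Theta$, no zero or pole of $\rho$ or $\Psi$, and no zero of $\rho-1$ other than their centers.

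### C. Feasible rational approximants

**Proposition 1:** Under (H₂), $f(K_n)-f_*\lesssim\sqrt n\,\exp(-\Lambda\sqrt n)$.

*Proof:* Let $L$ be large and $\delta=\exp(-L)$. We construct a feasible symmetric $S\in\mathcal S$ with

$$\deg S\le L^2/\Lambda^2+O(L),\qquad J(S)-J_*\lesssim L\delta .$$

Taking $L$ to be $\Lambda\sqrt n$ minus a large constant then proves the claim.

At an edge $e$ put

$$\varepsilon=\delta^{1/\kappa},\qquad x=|z-e|,\qquad \eta_e=\delta\,(x+\varepsilon)^{-k-1}.$$

Let $\mathbf 1_e$ be the indicator of the real interval $x\le t_0$ on the gap side.

Call a function *regular* if it is analytic and $O(1)$ on a fixed neighborhood of the closed upper half-plane, including $\infty$. A regular $F$ can be approximated on that half-plane within $O(\delta/|z+j|)$ by a stable rational function of degree $O(L)$. To see this, expand $(z+j)(F-F(\infty))$ in powers of $(z-j)/(z+j)$.

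*Step 1: isolating the edges.* By (3), $S_*$ continues analytically through $\infty$ and through every real point that is not an edge. Near $e$ it is an analytic function times

$$\exp\big(\pm\log\rho(z)\,\log(z-e)/2\pi j\big).$$

It thus continues along every path in the punctured disc and is bounded on sectors of finite opening. One turn about $e$ multiplies it by $\rho^{\pm1}$.

Cut the lower half-plane along a segment of length $t_0$ from $e$, at angle $2\pi/3$ to the band side. Let $\zeta$ be the rotation of $z-e$ that sends the cut to $[0,t_0]$. Up to reflection, the band side is $\arg\zeta=2\pi/3$ and the gap side is $\arg\zeta=-\pi/3$.

Let $2\pi j\psi$ be the jump of $S_*$ across the cut. Then $\psi$ is analytic and $O(|t|^k)$ for $0<|t|\le2t_0$, $|\arg t|\le3\pi/4$. Put

$$F_e=\int_0^{t_0}\frac{\psi(t)}{t-\zeta}\,dt .$$

Near each edge, $S_*-\sum_eF_e$ is bounded and has no jump. It is therefore regular.

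*Step 2: quadrature.* Define

$$\Phi(t)=\frac{3\kappa}{8\pi^2}\Big[\log^2\Big(2+\frac t\varepsilon\Big)-\log^22\Big]+\frac{L't}{t_0},$$

with $L'\in[L,L+1)$ chosen so that $\Phi(t_0)$ is an integer. Then $\Phi(t_0)=3L^2/(8\pi^2\kappa)+O(L)$.

Let $\theta=\arg t$, with $|\theta|\le3\pi/4$. Since $|2+t/\varepsilon|\ge\sqrt2$, the imaginary parts of both terms of $\Phi$ have the sign of $\theta$. Moreover,

$$\operatorname{Im}\log^2(2+t/\varepsilon)=2\theta\log(1+|t|/\varepsilon)+O(1).$$

For $|\theta|\ge\pi/6$, each term, and hence their sum, satisfies $|\operatorname{Im}\Phi|\gtrsim\min(1,|\Phi|)$. So $\Phi$ stays away from $\mathbb Z+\frac12$ there. The functions $E_\pm=1\pm j\tan\pi\Phi$ consequently satisfy, for $\pi/6\le\pm\theta\le3\pi/4$,

$$|E_\pm(t)|\lesssim\exp(-2\pi|\operatorname{Im}\Phi|)\lesssim\Big(1+\frac{|t|}\varepsilon\Big)^{-3\kappa|\theta|/2\pi}\exp\Big(-\frac{2\pi L|\operatorname{Im}t|}{t_0}\Big). \tag{7}$$

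They are also bounded on the arc $|t|=t_0$, $|\theta|\le\pi/6$. Indeed, on that arc $|\Phi-\Phi(t_0)|\lesssim L|\theta|\lesssim|\operatorname{Im}\Phi|$.

Put

$$G_\zeta(t)=\frac{\psi(t)}{t-\zeta}\Big(\frac{t-\varepsilon}{\zeta-\varepsilon}\Big)^k .$$

Its integral over $[0,t_0]$ differs from $F_e$ by a polynomial of degree at most $k$ in $1/(\zeta-\varepsilon)$. Let $t_l\in(0,t_0)$ solve $\Phi(t_l)=l-\frac12$, for $1\le l\le\Phi(t_0)$. Let $\Gamma_\pm$ run from $0$ along the ray $\theta=\pm3\pi/4$, and then along the circle $|t|=t_0$ to $t_0$. The residue theorem, applied to $G_\zeta$ and to $G_\zeta\tan\pi\Phi$, gives

$$\int_0^{t_0}G_\zeta-\sum_l\frac{G_\zeta(t_l)}{\Phi'(t_l)}=\frac12\int_{\Gamma_+}G_\zeta E_++\frac12\int_{\Gamma_-}G_\zeta E_-\ \pm\pi j\,\psi(\zeta)E_\pm(\zeta). \tag{8}$$

The last term is present only when $\zeta$ lies inside the sector, and its sign is that of $\operatorname{Im}\zeta$. The sum on the left is rational in $\zeta$, with poles on the cut.

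We estimate the right side for $z$ real or near a zero of $\Theta$. For these points $|\zeta-\varepsilon|\gtrsim x+\varepsilon$. The cases $x=0$ and $x=t_0$ follow by continuity.

- By (7), the last term is $O(\eta_e)$ on the band side and $O((x^k\eta_e)^{1/2})$ on the gap side.

- On the two rays, $|t-\zeta|\gtrsim|t|+x$ and $|t|/(|t|+x)\le(|t|+\varepsilon)/(x+\varepsilon)$. Their contribution is at most a constant times
$$(x+\varepsilon)^{-k-1}\int_0^\infty(t+\varepsilon)^{2k}(1+t/\varepsilon)^{-9\kappa/8}\,dt\lesssim\eta_e .$$

- On and near the arcs with $|\theta|\ge\pi/6$, we have $E_\pm=O(\delta)$. If $\zeta$ is close to such an arc, indent the arc away from $\zeta$ by a fixed amount. The contribution is $O(\delta(x+\varepsilon)^{-k}(1+x)^{-1})=O(\eta_e)$.

- The arc $|\theta|\le\pi/6$ is a fixed compact subset of the open lower half-plane. It contributes $(\zeta-\varepsilon)^{-k}$ times a regular function. We approximate this product within $O(\eta_e)$, using degree $O(L)$.

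Do this at every edge, using mirror images at $e$ and $-e$, and approximate the regular remainder of Step 1. Since $\sum_e3/(8\pi^2\kappa_e)=1/\Lambda^2$, we obtain a stable symmetric rational $R$ of degree at most $L^2/\Lambda^2+O(L)$. On $\mathbb R$ and near the zeros of $\Theta$, it satisfies

$$|R-S_*|\lesssim\frac\delta{|z+j|}+\sum_e\Big[\eta_e+\mathbf 1_e\,(x^k\eta_e)^{1/2}\Big]. \tag{9}$$

*Step 3: restoring feasibility.* On the gap side, $1-|S_*|\gtrsim x^k$. By (9) and the arithmetic-geometric mean inequality, there are $c_1,c_2>0$ such that

$$|R|\le1+c_1\eta_e-c_2x^k\mathbf 1_e\qquad(z\text{ real},\ x\le t_0).$$

Elsewhere on $\mathbb R$, $|R|\le1+O(\delta)$.

Suppose the band lies to the right of $e$. For the other edges take mirror images. With $\beta=1/(2k+2)$ and constants $M,D\ge1$, set

$$h_e(z)=M\delta\Big(\frac{z-e}D+\varepsilon+j\beta\varepsilon\Big)^{-k-1}.$$

This function is stable, with $h_e=O(\eta_e)$ and $|h_e|\le M\beta^{-k-1}\varepsilon^k$ on the closed upper half-plane.

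For real $z\ge e-D\varepsilon/2$ we have $\operatorname{Re}h_e\ge|h_e|/2$ and $|h_e|\ge M2^{-k-1}\eta_e$. For large $L$ this gives $|1-h_e|\le1-|h_e|/4$. Choosing $M\ge2^{k+3}c_1$ makes $|R(1-h_e)|\le1$ on this part of $[e-t_0,e+t_0]$.

On the remaining part, $|R|\le1+(c_1-c_2(D/2)^k)\varepsilon^k$. The same conclusion holds there if we choose $D$ with $c_2(D/2)^k\ge c_1+M\beta^{-k-1}$.

Thus $R_1=R\prod_e(1-h_e)$ satisfies (9), and $\|R_1\|_\infty\le1+O(\delta)$.

By (9) and Cauchy's estimates, the jets of $R_1-S_*\in H^2$ at the zeros of $\Theta$ are $O(\delta)$. So its projection on $H^2\ominus\Theta H^2$, a fixed finite-dimensional space of rational functions, is $O(\delta)$. Subtracting this projection from $R_1$ gives a symmetric $R_2\in\mathcal S$. For a large enough constant $c_3$, the function

$$S=(1-c_3\delta)R_2+c_3\delta S_0$$

is feasible. It still satisfies (9), and $\deg S\le\deg R+O(1)$.

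*Step 4: the cost.* The weight $\lambda$ is bounded and compactly supported. It is $O(x^k)$ near $e$ and vanishes where $\mathbf 1_e=1$. Where $\lambda>0$ we have $1-|S|^2\le2|S-S_*|$. By (4) and (9),

$$J(S)-J_*\lesssim\delta+\sum_e\Big(\int_0^\infty\eta_e^2\,dx+\int_0^{t_0}x^k\eta_e\,dx\Big)\lesssim L\delta .\qquad\blacksquare$$

## V. Location of the active frequencies

We now show that the exponent in Proposition 1 is optimal. The near equality in this lower bound, combined with Theorem 2, locates the peaks.

**Theorem 3:** Assume (H₂), and let $K_n$ be a global minimizer of (1) of order $n$. As $n\to\infty$:

i. The excess cost is
$$f(K_n)-f_*=\exp\big(-2\pi\sqrt{n/q}+O(\log n)\big).$$

ii. For every edge $e>0$ and every $\sigma>0$,
$$\frac1n\operatorname{card}\big\{\omega\in\Omega(K_n):|\omega-e|\le\exp(-\sigma\sqrt n)\big\}\longrightarrow\frac3{2\kappa_eq}\Big(1-\frac{\kappa_e\sigma}\Lambda\Big)_+^2 .$$
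All but $o(n)$ of these peaks lie on the band side of $e$.

As $\sigma\to0$, the limits in ii. sum to $1/2$. By Theorem 2, $\operatorname{card}\Omega(K_n)=n/2+O(1)$. The law therefore accounts for all but $o(n)$ peaks.

*Proof:* Let $S$ correspond to $K_n$, and now put $\delta=J(S)-J_*$ and $L=\log(1/\delta)$. By (4), $\delta>0$, because $\min(1,\rho)$ is not rational. By Proposition 1, $L\ge\Lambda\sqrt n-O(\log n)$.

Introduce the rational functions

$$\Pi(z)=S(z)\overline{S(\bar z)},\qquad Z=\frac{1-\Pi}{\rho-\Pi}=1+\frac{1-\rho}{\rho-\Pi}.$$

Neither $1-\Pi$ nor $\rho-\Pi$ vanishes identically, and $\deg Z\le2n+O(1)$. Every peak at which $\rho\ne1$ is at least a double zero of $Z$. By Theorem 2, the zeros of $Z$ are therefore the peaks, each counted twice, apart from $O(1)$ exceptions.

*Step 1: $Z$ is small on the band side and large on the gap side.* Fix an edge $e$, with the band on its right, say. Put $x=\exp(-v)$. On the gap side $|\rho-\Pi|\le2|S-S_*|$, so (4) gives

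$$\int_{x<t_0}\Big[x^{k+1}(1-\Pi)(e+x)+x\,|\rho-\Pi|^2(e-x)\Big]dv\lesssim\delta .$$

Outside a set $\mathcal E$ of $v$-measure $O(n^{-2})$, both terms of the integrand are at most $n^2\delta$. Put

$$U(v)=L-\kappa v-3\log n,\qquad I=\{v\ge\log n:\ U(v)\ge0\}.$$

We have $|\rho-1|\gtrsim x^k$ on both sides, and $\rho-\Pi\ge\rho-1$ on the band side. For large $n$, the two expressions for $Z$ give

$$|Z(e+x)|\le n^{-1/2}\exp(-U),\qquad |Z(e-x)|\ge\exp(U/2)\qquad(v\in I\setminus\mathcal E). \tag{10}$$

*Step 2: Newman's inequality.* Let $\ell(t)=\log\coth(|t|/2)$. This kernel is positive, decays exponentially, and has integral $\pi^2/2$. For $a\ne e$ put $v_a=-\log|a-e|$. The triangle inequality gives

$$\Big|\log\Big|\frac{e-x-a}{e+x-a}\Big|\Big|\le\ell(v-v_a).$$

Let $\mathcal Z_e$ list the zeros and poles of $Z$ in $0<|a-e|<t_0$, with multiplicity, omitting the real zeros on the gap side.

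Factor $Z$ in $\log|Z(e-x)/Z(e+x)|$. The omitted zeros contribute nonpositive terms, and a zero or pole at $e$ contributes nothing. The points with $|a-e|\ge t_0$ contribute $O(nx)=O(1)$ on $I$, which the factor $n^{-1/2}$ in (10) absorbs. Hence

$$\tfrac32U(v)\le\sum_{a\in\mathcal Z_e}\ell(v-v_a)\qquad(v\in I\setminus\mathcal E). \tag{11}$$

Integration yields

$$\frac3{4\kappa}\big(L-(\kappa+3)\log n\big)^2-O(L/n^2)\le\frac{\pi^2}2\operatorname{card}\mathcal Z_e .$$

Sum over all edges. Since $\sum_e3/(4\kappa_e)=q/2$ and $\sum_e\operatorname{card}\mathcal Z_e\le4n+O(1)$, we obtain $L\le\Lambda\sqrt n+O(\log n)$. This proves i.

*Step 3: zeros and poles together.* Place a mass $1/n$ at $v_a/\sqrt n$ for each zero $a$ in $\mathcal Z_e$, and form a second measure in the same way from the poles. Pass to any subsequence along which these measures converge on $[0,\infty]$ for every edge. Call the limits $\nu_e^0$ and $\nu_e^\infty$.

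Let $\varphi\ge0$ be smooth, with compact support in $(0,\Lambda/\kappa)$. By i., the support of $\varphi(\cdot/\sqrt n)$ lies in $I$ for large $n$. Also

$$\int\varphi(v/\sqrt n)\,\ell(v-v_a)\,dv=\frac{\pi^2}2\varphi(v_a/\sqrt n)+O(n^{-1/2}),$$

uniformly in $a$. Multiply (11) by $\varphi(v/\sqrt n)/n$, integrate, and pass to the limit. This gives

$$\nu_e^0+\nu_e^\infty\ge\frac3{\pi^2}(\Lambda-\kappa\sigma)_+\,d\sigma. \tag{12}$$

Summed over all edges, the right sides have mass $\sum_e3\Lambda^2/(2\pi^2\kappa_e)=4$. The left sides have total mass at most $4$. So (12) is an equality at every edge, and only $o(n)$ zeros and poles of $Z$ lie outside the lists $\mathcal Z_e$.

*Step 4: separating zeros from poles.* Let $\mathcal M(v)$ be the mean of $\log|Z|$ on the circle $|z-e|=x$. By Jensen's formula, $\mathcal M$ is $O(n)$-Lipschitz. Its distributional second derivative has mass $+1$ at $v_a$ for each finite zero $a\ne e$, and mass $-1$ for each such pole.

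The mean of $\log|z-a|$ on this circle is $\log\max(x,|a-e|)$. It differs from $\log|e\pm x-a|$ by at most $\ell(v-v_a)$. By (10), $\log|Z(e+x)|\le0\le\log|Z(e-x)|$ on $I\setminus\mathcal E$. On that set, therefore,

$$|\mathcal M(v)|\le\sum_a\ell(v-v_a),$$

where the sum is over all finite zeros and poles $a\neq e$.

The right side has integral $O(n)$. So every unit subinterval of $I$ contains a point where $\mathcal M=O(n)$. By the Lipschitz bound, $\mathcal M=O(n)$ throughout $I$. Consequently

$$\frac1n\int\varphi(v/\sqrt n)\,\mathcal M''(dv)=\frac1{n^2}\int\varphi''(v/\sqrt n)\,\mathcal M(v)\,dv=O(n^{-1/2}).$$

Thus $\nu_e^0=\nu_e^\infty$ on $(0,\Lambda/\kappa)$. By equality in (12), this interval carries all their mass, so each measure is half the right side of (12).

Apart from $O(1)$ exceptions, each peak accounts for two zeros. The peaks therefore have the limit density

$$\frac3{4\pi^2}(\Lambda-\kappa\sigma)_+,$$

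which does not depend on the subsequence. Integrating over $[\sigma,\infty)$ gives the limit in ii. The zeros on the gap side were omitted from $\mathcal Z_e$, so by Step 3 there are $o(n)$ of them. ■

## VI. Some practical aspects

### A. Frequency generation

Under (H₂), the tangent program of [2] contains more than $(n_K-n_x)/2$ frequencies at every local minimizer, however the extension of $\Omega(K)$ is chosen. A feasible controller with $N(K)\le n_K-n_x$ can always be improved at the same order, and the proof of Theorem 2 constructs an improving path.

At global minimizers, Theorem 3 gives pairs of peaks at distance at most $\exp(-(\Lambda/\kappa_e-o(1))\sqrt n)$. A uniform or logarithmic frequency grid of size polynomial in $n$ cannot separate them. To resolve them, a grid must be refined towards the band edges.

### B. An academic example

Consider

$$\dot x=x+u,\qquad y=x+w_\infty+w_2,\qquad z_\infty=z_2=u .$$

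Both channels equal $\frac{s-1}{s+1}F(s)$, where $F$ ranges over the stable, strictly proper, real rational functions with $F(1)=-2$. Hence $\gamma_\infty^*=2$. The H₂ optimum is $F=-4/(s+1)$, so $\gamma_2=4$, and (H₂) holds for $2<\gamma<4$.

By Theorem 2, every local minimizer of order $n$ has $N(K)\in\{n,n+1\}$. For odd $n$, the set $\Omega(K)$ has exactly $(n+1)/2$ points.

We may take $S=F/\gamma$, $\Theta=(z-j)/(z+j)$ and $w$ constant. By (6), $\rho$ has at most simple poles at $\pm j$ and no others, and $\rho(\infty)=0$. So $\rho=(1+e^2)/(1+\omega^2)$ for some $e>0$. There is a single band $[-e,e]$, with $k_e=1$ and $q=1$.

For every $\gamma\in(2,4)$, the excess cost of a global minimizer is therefore $\exp(-2\pi\sqrt n+O(\log n))$. The fraction of its active frequencies within $\exp(-\sigma\sqrt n)$ of $e$ tends to $(1-3\sigma/2\pi)_+^2$.

## VII. Conclusion

Under a rank condition, a KKT point of the mixed program with finitely many peaks has one peak on the full axis for each state of its minimal realization, up to the plant order. For regular single-loop problems at nontrivial levels, we extended the count to all local minimizers. For global minimizers of those problems we obtained the limit distribution of the peaks and the exact exponent of the excess cost. The location of the peaks remains open for multivariable controllers and for local minimizers that are not global.

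## References

[1] P. Apkarian and D. Noll. Nonsmooth H∞ synthesis. *IEEE Transactions on Automatic Control*, 51(1):71–86, 2006.

[2] P. Apkarian, D. Noll, and A. Rondepierre. Nonsmooth optimization algorithm for mixed H₂/H∞ synthesis. In *Proceedings of the IEEE Conference on Decision and Control*, 2007.

[3] P. L. Duren. *Theory of Hᵖ Spaces*. Academic Press, 1970.

[4] B. Halder, B. Hassibi, and T. Kailath. State-space structure of finite horizon optimal mixed H₂/H∞ filters. In *Proceedings of the American Control Conference*, 1997.

[5] A. Herremans, D. Huybrechs, and L. N. Trefethen. Resolution of singularities by rational functions. *SIAM Journal on Numerical Analysis*, 61, 2023.

[6] H. A. Hindi, B. Hassibi, and S. Boyd. Multiobjective H₂/H∞-optimal control via finite dimensional Q-parametrization and linear matrix inequalities. In *Proceedings of the American Control Conference*, 1998.

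[7] D. C. Hyland and D. S. Bernstein. The optimal projection equations for fixed-order dynamic compensation. *IEEE Transactions on Automatic Control*, 29(11):1034–1037, 1984.

[8] D. G. Luenberger. *Optimization by Vector Space Methods*. Wiley, 1969.

[9] V. Malik, T. Kargin, J. Hajar, and B. Hassibi. Optimal infinite-horizon mixed H₂/H∞ control. arXiv:2409.20020, 2024.

[10] A. Megretski. On the order of optimal controllers in the mixed H₂/H∞ control. In *Proceedings of the IEEE Conference on Decision and Control*, 1994.

[11] D. J. Newman. Rational approximation to |x|. *Michigan Mathematical Journal*, 11:11–14, 1964.

[12] H. Stahl. Best uniform rational approximation of $x^\alpha$ on [0,1]. *Acta Mathematica*, 190:241–306, 2003.

[13] L. N. Trefethen, Y. Nakatsukasa, and J. A. C. Weideman. Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. *Numerische Mathematik*, 147:227–254, 2021.

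[14] K. Zhou, J. C. Doyle, and K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.
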